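# Quantum Lower Bounds for Log-Concave Sampling with Local Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $f(x)=\sum_a\psi_a(x_{S_a})$ be a strongly convex potential on $\mathbb R^d$ with condition number $\kappa$, in which every coordinate occurs in at most $\Delta$ clauses. Liu, Wang and Ji sample from $e^{-f}$ with $\widetilde O(\Delta\sqrt\kappa\,d)$ quantum queries to the clauses, or $\widetilde O(\Delta\sqrt{\kappa d})$ from a warm start. They ask whether these dependences are intrinsic. We prove two lower bounds, valid at every finite precision.

From a cold start, with possibly nonconvex clauses of arity at most $k\le d$, we show that $\Omega(\Delta d\min\{\kappa,k\}^c)$ queries are necessary for a small absolute constant $c>0$. This holds for every $\Delta\ge2$, even when the minimizer is known. For unrestricted arity, a power of $\kappa$ must therefore multiply $\Delta d$, and the complexity can be polynomially larger than $d$.

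From a constant-warm start that can be prepared a constant number of times, we show that $\Omega(\Delta\sqrt{d\min\{\kappa,d\}})$ queries are necessary for $\Delta\ge4$, already for Gaussians with convex clauses of arity two. The warm-start algorithm is thus optimal up to logarithms when $\kappa\le d$.

## 1 Introduction

We study the query complexity of sampling from $\pi\propto e^{-f}$, where $f:\mathbb R^d\to\mathbb R$ is $L$-smooth and $\lambda$-strongly convex, and $\kappa=L/\lambda$. Liu, Wang and Ji [LWJ26] introduced a model that charges an algorithm for each term of the potential it examines.

**Definition 1 (Local queries [LWJ26]).** Let $f(x)=\sum_a\psi_a(x_{S_a})$ with known supports $S_a\subseteq[d]$. The *arity* is $\max_a|S_a|$. The *occurrence number* is the largest number of supports containing one coordinate. A *local query* evaluates one clause $\psi_a$ and its gradient, in superposition over clauses and points.

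With occurrence number $\Delta$, their quantum Gibbs sampler uses $\widetilde O(\Delta\sqrt\kappa\,d)$ local queries. The theorem restricts neither the arity nor the individual clauses: only the sum has to be convex and well conditioned. The first open problem in [LWJ26] asks for lower bounds in $d$, $\kappa$ and $\Delta$.

There are good reasons to suspect that the factor $\sqrt\kappa$ could disappear.

- The arities sum to at most $\Delta d$, so quadratic clauses can be learned completely with $O(\Delta d)$ queries.
- A sum of convex clauses can be minimized with $\widetilde O(\Delta d)$ queries, with only logarithmic dependence on conditioning [DJL+22].
- The known lower bounds for gradient queries in dimension $k$ are at most linear in $k$, up to logarithms. Placing $d/k$ hard instances side by side gives nothing superlinear.

This leads to the following question.

> *Must ill-conditioning force a sampler to query the same clauses polynomially many times?*

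We show that it must, in the generality of the theorem of [LWJ26].

### 1.1 Our results

Algorithms have finite but arbitrarily fine precision and unlimited computation (Section 2). The letters $c,C$ denote positive absolute constants.

**Theorem 1 (Cold start).** *Let $\Delta\ge2$, $\kappa\ge C$ and $C\le k\le d$. Consider potentials on $\mathbb R^d$ with condition number at most $\kappa$ and minimizer $0$, decomposed into smooth, possibly nonconvex clauses with arity at most $k$ and occurrence number at most $\Delta$. A quantum algorithm that samples from all such targets within total variation (TV) distance $1/10$ makes*
$$\Omega\big(\Delta\,d\,\min\{\kappa,k\}^{c}\big)$$
*local queries.*

At $\Delta=2$ and $\kappa=k=d$ this is $\Omega(d^{1+c})$. It rules out general upper bounds such as $\Delta d\operatorname{polylog}(d\kappa)$ and $\widetilde O(\Delta(d+\kappa))$. To our knowledge, it is the first polynomially superlinear lower bound in this model, classical or quantum.

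The construction also shows that the result of [DJL+22] needs each summand to be convex.

**Corollary 2 (Minimization).** *Replace the promise on the minimizer in Theorem 1 by $\|x^\star\|\le d$, and assume $\lambda\le1\le L$. The same lower bound holds for finding $x$ with $f(x)\le\min f+1$ with probability $9/10$.*

From a warm start we obtain the exact exponents. A distribution $\mu$ is *$\beta$-warm* if $\mathrm d\mu/\mathrm d\pi\le\beta$.

**Theorem 3 (Warm start).** *Let $M\ge1$, $\Delta\ge4$, $d\ge4$, $\kappa\ge CM^2$ and $\beta=\exp(C\sqrt{\log 2M})$. Consider Gaussian targets with condition number at most $\kappa$, given by convex quadratic clauses with arity at most two and occurrence number at most $\Delta$. Suppose a quantum algorithm samples within TV distance $1/10$ from every $\beta$-warm start, using at most $M$ calls to the unitary that prepares the warm state. Then it makes*
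$$\Omega\Big(\Delta\sqrt{d\min\{\kappa/M^2,\ d\}}\Big)$$
*local queries.*

At constant accuracy, the warm-start algorithm of [LWJ26] needs $\operatorname{poly}(\beta)$ reflections about the warm state. Since $\beta$ grows more slowly than any power of $M$, a large constant $M$ covers that algorithm. For $\kappa\ge d$, learning all the clauses matches Theorem 3.

**Table 1.** Quantum bounds in local queries.

| Result | Setting | Cold start | Warm start |
|---|---|---|---|
| [LWJ26] | any clauses | $\widetilde O(\Delta\sqrt\kappa\,d)$ | $\widetilde O(\Delta\sqrt{\kappa d})$ |
| [ACF+26] | one clause, minimization | $\Omega(\min\{\sqrt\kappa,d\})$ | – |
| **Theorem 1** | nonconvex clauses, any arity | $\Omega(\Delta d\min\{\kappa,d\}^c)$ | – |
| **Theorem 3** | Gaussian, arity two, $M=O(1)$ | – | $\Omega(\Delta\sqrt{d\min\{\kappa,d\}})$ |

**Related work.** Classical sampling lower bounds for global queries appear in [CDL+23, ZS26]. Dogariu [Dog26] bounds the number of parallel rounds when the mode is known. Childs [Chi26] and Augustino et al. [ACF+26] prove nearly linear quantum lower bounds for convex optimization. Finite-sum lower bounds [WS16, PTJ26] also spread a hard function over many components, but they place no bound on the occurrence number.

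### 1.2 Techniques

We start from a convex function $\phi$ on $\mathbb R^m$ whose $T$ hidden directions must be found in order. Such chains are standard [Nem94, WS16]. We shield ours from distant queries as in [BJL+19] and use a quantum hybrid argument as in [GKNS21]. The new task is to make each step cost a number of queries proportional to the *total* number of variables.

Additive secret sharing alone fails. Splitting $\phi$ into $K$ shares makes an evaluation cost $K$ queries. Bounded occurrence then requires $n=Km$ variables, and we lose a factor $m>T$.

We recover this factor with a second layer. The shares sum to
$$\phi(t)-\sum_{i=1}^n r_i(\langle\omega_i,t\rangle),$$
where each $r_i$ is a random unary clause on a variable of its own. The first layer limits an algorithm with $nT$ queries to about $mT$ evaluations of this sum. Since $n$ is much larger than $mT$, almost every direction $\omega_i$ separates these points. Unmasking a new point then takes $\Omega(n)$ unary queries. This resembles the unique-neighbor argument for highly independent hashing [Sie04].

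Two difficulties remain. First, the masks cancel only when the copies of the variables agree. An explicit convex penalty restores convexity everywhere else, at a polynomial cost in $\kappa$. Second, the masks must be smooth, so an algorithm might cancel them by comparing very close points. A Whitney-type interpolation lemma excludes this at all scales simultaneously.

For the quantum analysis we purify the masks, following Zhandry [Zha19], and track the frequencies of the acceptance probability, as in [Chi26, ACF+26]. Our masks have band-limited wavefunctions. This forces every frequency in the direction of the next hidden link to be small, and Bernstein's inequality then shows that the link is invisible.

Theorem 3 applies Ambainis's adversary method [Amb02] to a search over exact counting problems, each encoded in the softest direction of a Gaussian on an expander.

### 1.3 Discussion

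Theorem 1 does not match the exponent $1/2$. Our constant $c$ is small, and we have not tried to optimize it. The theorem gives a polynomial gain only when the arity grows polynomially, and its hard instances use nonconvex clauses. It therefore limits general samplers, and does not exclude faster ones for constant arity or convex clauses.

Theorem 3 does apply to Gaussian Markov random fields, the first application in [LWJ26]. It weakens when the warm state can be prepared polynomially many times.

## 2 Preliminaries

**Queries.** The supports, $\lambda$ and $L$ are public. After a Fourier transform of the answer registers, a local query multiplies the basis state with *label* $(a,t,\alpha,\gamma)$ by
$$\exp\big(\mathrm i\alpha\psi_a(t)+\mathrm i\langle\gamma,\nabla\psi_a(t)\rangle\big).$$
Inverse and controlled queries are special cases. Finite precision means that an algorithm uses a finite set of labels, fixed before the input. This set is otherwise arbitrary, and the phases are exact. Query counts are worst-case.

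A warm start $\mu$ is supplied through controlled calls to
$$U_\mu=I-(|\bot\rangle-|\mu\rangle)(\langle\bot|-\langle\mu|),\qquad |\mu\rangle=\int\sqrt{\mu(x)}\,|x\rangle\,\mathrm dx,$$
where $|\bot\rangle$ is an orthogonal flag state. One call prepares $|\mu\rangle$, and two calls reflect about it.

**Cited facts.** We use the following results.

- **(F1)** [CW01] If $F\ne0$ is a polynomial of degree at most $e$ and $\omega$ is uniform on a convex body, then $\Pr[|F(\omega)|\le\epsilon(\mathbb EF^2)^{1/2}]\le Ce\,\epsilon^{1/e}$.
- **(F2)** (Bernstein; see [Boa54].) If $F(s)=\sum_jc_je^{\mathrm i\sigma_js}$ is a finite sum with real frequencies $|\sigma_j|\le\sigma$, then $\sup_{\mathbb R}|F'|\le\sigma\sup_{\mathbb R}|F|$.
- **(F3)** [LMR+11, Theorem 1.1] Let $b$ be a two-valued partial function on strings over a finite alphabet, with bounded-error quantum query complexity $Q(b)$. There is a real symmetric matrix $\Gamma$, vanishing on pairs with equal $b$, such that $\|\Gamma\|=\Omega(Q(b))$ and $\|\Gamma_g\|\le1$ for every position $g$. Here $\Gamma_g$ keeps only the entries of $\Gamma$ whose two strings differ at $g$.

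**Notation.** The parameter $T$ is a sufficiently large even integer. We write $\mathrm{poly}$ for a quantity bounded by $T^C$, independently of the algorithm and its labels. The norm $\|g\|_{C^r}$ is the largest sup norm of a partial derivative of order at most $r$. For $\rho:\mathbb R\to\mathbb R$, put $\rho^\omega(t)=\rho(\langle\omega,t\rangle)$.

Fix a smooth convex $h$ with $h=0$ on $(-\infty,0]$ and $h'=1$ on $[1,\infty)$. Then $0\le h'\le1$ and $s-1\le h(s)\le\max\{s,0\}$.

## 3 The cold-start lower bound

This section constructs one hard block and states its properties. The proofs are in Appendix A.

### 3.1 A hidden chain

Put $m_0=T^{28}$, $m=(T+1)m_0+1$ and $R=T^{20}$. Write $t=(u_0,\dots,u_T,\tau)\in\mathbb R^m$ with $u_j\in\mathbb R^{m_0}$. The *secrets* are unit vectors $v_1,\dots,v_T\in\mathbb R^{m_0}$ and a sign $b$. Random secrets are independent and uniform. Define
$$s_0=\sqrt{1+\|u_0\|^2},\qquad s_j=\langle v_j,u_j\rangle\quad(0<j<T),\qquad s_T=\langle v_T,u_T\rangle+T^{-11}b\tau .$$
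For $1\le j\le T$, let
$$\Phi_j=T^{18}\sum_{i=1}^jh(s_{i-1}-s_i-T^{10}),\qquad S=h(\|t\|^2-4m),$$
$$\phi_j=\tfrac12\|t\|^2+S+h(\Phi_j-S),\qquad E_j=\Big\{t:\|t\|\le R,\ \max_{i\ge j}|s_i(t)|\ge \tfrac12T^{10}\Big\}.$$
Set $\phi=\phi_T$. For $j<T$, the truncation $\phi_j$ depends only on $v_1,\dots,v_j$. The chain is inactive at the origin. In a typical sample, the large norm of $u_0$ pushes on every link.

**Lemma 4 (The chain).**

*(a) The function $\phi$ is $1$-strongly convex and $\mathrm{poly}$-smooth, and $\nabla\phi(0)=0$.*

*(b) For $j'\ge j$, the difference $\phi_{j'}-\phi_j$ vanishes outside $E_j$ and has $C^8$ norm at most $\mathrm{poly}$. Every point of $E_j$ has norm at least $1$. For each fixed $t$, we have $\Pr[\operatorname{dist}(t,E_j)\le1]\le e^{-T}$ over $v_j,\dots,v_T$.*

*(c) For all secrets, a sample from $e^{-\phi}$ satisfies $b\tau>0$ and $\|t\|\le R/2$ with probability $1-o(1)$ as $T\to\infty$.*

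### 3.2 Interpolation by ridge functions

Let $\|F\|$ be the Euclidean norm of the coefficients of a polynomial $F$. A family $\omega_1,\dots,\omega_n$ in the unit ball of $\mathbb R^m$ is *$(\delta,\theta)$-spread* if every homogeneous $F$ of degree at most $7$ satisfies $|F(\omega_i)|\ge\theta\|F\|$ for all but at most $\delta n$ indices.

A direction $\omega$ *separates* a set $X$ if $|\langle\omega,x-x'\rangle|\ge\theta\|x-x'\|$ for all $x,x'\in X$. Taking $F$ linear shows that all but $|X|^2\delta n$ members of a spread family separate $X$.

**Lemma 5 (Spread families).** *For $m\ge2$ and $0<\delta\le1/2$, a $(\delta,(\delta/m)^{C})$-spread family of size $n$ exists for every $n\ge(m/\delta)^C$.*

**Lemma 6 (Interpolation).** *Let $\omega_1,\dots,\omega_n$ be $(\delta,\theta)$-spread, let $X\subset\mathbb R^m$ have at most $P$ points, and let $0<\eta\le1$. Let $I$ be a set of more than $\delta n$ indices whose directions separate $X$. Suppose $g\in C^8$ vanishes outside a closed set $E$. Then there are smooth functions $\rho_i$, $i\in I$, such that:*

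1. *$\sum_{i\in I}\rho_i^{\omega_i}$ has the same value and gradient as $g$ at every point of $X$;*
2. *$\rho_i$ is supported within distance $3\eta/4$ of $\{\langle\omega_i,x\rangle:x\in X\cap E\}$;*
3. *$\|\rho_i\|_{C^7}\le(mP/\theta\eta)^C\|g\|_{C^8}$.*

The bound does not depend on the distances between points of $X$. This is why our lower bound is independent of precision.

### 3.3 Sharing the chain among clauses

**Directions.** Put $P=mT$ and $\delta=1/(400P^2T)$. By Lemma 5, choose a $(\delta,\theta)$-spread family $\mathcal V=(\omega_1,\dots,\omega_n)$ with $n$ a multiple of $20m$. Then choose a $(1/(4n^2T^2),\theta)$-spread family $\mathcal V'$, decreasing $\theta$ if necessary. Both sizes and $1/\theta$ are $\mathrm{poly}$. Put $K=n/m$ and $\eta=\theta/3$.

**Masks.** Fix a smooth $\chi$ that equals $1$ on $[-2,2]$ and is supported in $[-3,3]$. For integers $q\ge1$, let
$$e_q(z)=q^{-5}\chi(z/R)\big(\cos(qz/R)-1\big),\qquad e_{-q}(z)=q^{-5}\chi(z/R)\big(\sin(qz/R)-qz/R\big).$$
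These functions vanish to first order at $0$, and $\|e_{\pm q}\|_{C^3}=O(q^{-2})$. For a coefficient vector $\xi$ and a finite cutoff $0<|q|\le q_{\max}$, define
$$\psi_l=\sum_{\omega\in\mathcal V\cup\mathcal V'}\sum_q\xi_{l,\omega,q}\,e_q^\omega\quad(1\le l\le K),\qquad r_i=\sum_q\xi_{i,q}\,e_q\quad(1\le i\le n),$$
$$\psi_0=\phi-\sum_{l=1}^K\psi_l-\sum_{i=1}^nr_i^{\omega_i}.\tag{1}$$

Fix a Schwartz function $\varphi$ of unit $L^2$ norm whose Fourier transform is supported in $[-1,1]$. A *random* $\xi$ has independent entries with density $A^{-1}|\varphi(\cdot/A)|^2$. The amplitude $A=\mathrm{poly}$ is chosen in the proof of Proposition 10.

By Markov's inequality, there is $G_0=\mathrm{poly}$, independent of $q_{\max}$, such that $\sum|\xi_{\cdot,q}|\,q^{-2}\le G_0$ with probability at least $0.99$. The sum runs over all entries. Call $\xi$ *admissible* if it satisfies this bound, for any finite cutoff.

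**The block.** The variables are $t,t_1,\dots,t_K\in\mathbb R^m$ and $z_1,\dots,z_n\in\mathbb R$, which makes $m+2n$ coordinates. Let $y\in\mathbb R^{2n}$ collect the differences $t_l-t$ and $z_i-\langle\omega_i,t\rangle$. The block potential is
$$f=\psi_0(t)+\sum_{l=1}^K\psi_l(t_l)+\sum_{i=1}^nr_i(z_i)+W,\tag{2}$$
where the penalty $W$ is the single known convex clause
$$W=\tfrac12\Lambda\|y\|^2+G\,h\big(32G^2R^2\|y\|^2+\|t\|^2-R^2\big),\qquad\Lambda=T^2G^2n .$$
Every coordinate occurs in $W$ and in exactly one other clause. We call those other clauses *hidden*.

**Proposition 7 (The block is a valid target).** *There is $G=\mathrm{poly}$ such that the following holds for all secrets and all admissible $\xi$. The potential (2) has minimizer $0$ and satisfies $I/\mathrm{poly}\preceq\nabla^2f\preceq\mathrm{poly}\cdot I$. A sample from $e^{-f}$ has $b\tau>0$ with probability at least $0.98$.*

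### 3.4 The cost of advancing along the chain

Fix a finite label set. A *transcript* $w$ is a list of labels of hidden clauses. For each clause, sum the functionals $g\mapsto\alpha g(t)+\langle\gamma,\nabla g(t)\rangle$ over its labels in $w$. This gives functionals $\mu_0,\dots,\mu_K$ for the clauses $\psi_l$ and $\nu_1,\dots,\nu_n$ for the clauses $r_i$.

By (1), the total phase of $w$ is $\mu_0(\phi)+\langle\sigma(w),\xi\rangle$, where
$$\sigma(w)_{l,\omega,q}=(\mu_l-\mu_0)(e_q^\omega),\qquad\sigma(w)_{i,q}=\nu_i(e_q)-\mu_0(e_q^{\omega_i}).\tag{3}$$

Say that $w$ *exposes* $t\in\mathbb R^m$ if either of the following holds:

- $w$ queries some $\psi_l$, $0\le l\le K$, at $t$;
- for at least $n/(10P)$ indices $i$, $w$ queries $r_i$ within distance $\eta$ of $\langle\omega_i,t\rangle$.

In the next two lemmas, $q_{\max}$ is sufficiently large in terms of $T$, $A$ and the label set. The polynomial factors do not depend on $A$.

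**Lemma 8 (Transcripts).**

*(a) The points exposed by a transcript of length at most $nT$ can be covered by $\mathrm{poly}$ unit balls.*

*(b) Let $g=\phi_{j+1}-\phi_j$. Let $w,w'$ have length at most $nT/20$ and expose no point of $E_j$. Let $\hat w,\hat w'$ have length at most $n/20$. If*
$$\|\sigma(w)+\sigma(\hat w)-\sigma(w')-\sigma(\hat w')\|_\infty\le2/A,$$
*then $|\mu_0^{\hat w}(g)-\mu_0^{\hat w'}(g)|\le\mathrm{poly}/A$.*

It follows that a new link stays invisible for $n/20$ queries, even after much longer preprocessing.

**Lemma 9 (Delay).** *Fix $1\le j<T$ and $v_1,\dots,v_{j-1}$, and let the other secrets be random. Consider the following experiment.*

1. *An algorithm makes at most $nT/20$ queries. In each, $\phi$ in (1) is replaced by a function independent of the random secrets.*
2. *It makes at most $n/20$ further queries, with $\phi$ replaced by $\phi_j+s(\phi_{j+1}-\phi_j)$.*
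3. *A projector is measured on its registers. The projector may depend on the secrets but not on $\xi$.*

*Let $F(s)$ be the acceptance probability, averaged over random $\xi$. Then*
$$\mathbb E\,|F(1)-F(0)|\le\mathrm{poly}\cdot\big(A^{-1}+e^{-T/2}\big).$$

**Proposition 10 (One block).** *For a suitable $A=\mathrm{poly}$, an algorithm that outputs $b$ with probability at least $2/3$ for all secrets and all admissible $\xi$ makes more than $nT/50$ queries.*

Theorem 1 follows by taking $\Theta(d/n)$ blocks and splitting each hidden clause into $\Delta-1$ additive shares (Appendix A.5).

## 4 The warm-start lower bound

This section has its own parameters. Put $D=\Delta-3$ and $J=C_1M^2$, with $C_1$ a large constant. Let $m\ge4$ be the largest even integer at most $\min\{d,\kappa/(7J)\}$. Fix a cubic graph on $m$ vertices whose Laplacian $\mathcal L$ has spectral gap at least an absolute constant $\gamma_0>0$. Such graphs exist by [Bol88] and Cheeger's inequality.

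Take $B=\lfloor d/m\rfloor$ disjoint copies of the graph. Each edge $ij$ carries the known clause
$$\tfrac J2(x_i-x_j)^2+\tfrac1{6m}(x_i^2+x_j^2).$$
Each vertex $i$ carries $D$ linear clauses $(u_{i,s}-\frac12)x_i$, with hidden bits $u_{i,s}\in\{0,1\}$. Leftover coordinates carry $x_i^2/2$. The occurrence number is $\Delta$. Each block has precision matrix $H=I/m+J\mathcal L$, so the condition number is at most $1+6Jm\le\kappa$.

Let $\ell_i=\sum_s(u_{i,s}-\frac12)$. Under the target $\pi_u$, the average $\bar x$ of the coordinates of a block has law
$$\bar x\sim N\Big(\sum_{i\in\text{block}}\ell_i,\ 1\Big).\tag{4}$$
Flipping one of the $mD$ bits of a block thus moves $\bar x$ by a standard deviation, while the other directions barely change. Appendix A.6 derives Theorem 3 from this.

## Appendix A. Proof details

### A.1 The chain

**Proof of Lemma 4.** (a) The functions $\Phi_j$ and $S$ are convex. The map $(p,q)\mapsto q+h(p-q)$ is convex and nondecreasing in both arguments. Hence $\phi_j$ is $1$-strongly convex. Near the origin, $\Phi_j=S=0$, so $\nabla\phi(0)=0$.

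If $\|t\|\ge R$, then $|s_i|\le2\|t\|$ for all $i$, and
$$\Phi_j\le4T^{19}\|t\|\le\|t\|^2/2\le S.$$
So $h(\Phi_j-S)$ is supported in the ball of radius $R$, and the chain rule bounds its $C^8$ norm by $\mathrm{poly}$. The Hessian of $S$ is bounded by $\mathrm{poly}$ because $h''$ is supported in $[0,1]$.

(b) The $C^8$ bound and the vanishing for $\|t\|>R$ were just shown. If $|s_i|<T^{10}/2$ for all $i\ge j$, then $\Phi_{j'}=\Phi_j$. Each $s_i$ with $i\ge1$ is linear and $2$-Lipschitz, so points of $E_j$ have norm at least $1$.

If $\operatorname{dist}(t,E_j)\le1$, then $\|t\|\le2R$ and $|\langle v_i,u_i\rangle|\ge T^{10}/4$ for some $i\ge j$. By concentration on the sphere, this has probability at most
$$2T\exp\big(-\tfrac12m_0(T^{10}/8R)^2\big)=2Te^{-T^8/128}\le e^{-T}.$$

(c) Let $\pi'$ have density $e^{-h(\Phi_T)}/Z$ with respect to the standard Gaussian, and put $\varrho=\sqrt{m_0/T}$. If $\|u_0\|\le\varrho$ and $s_1,\dots,s_T\in[\varrho,\varrho+1]$, then $\Phi_T=0$. These conditions are independent under the Gaussian. By scaling, the first has probability at least $T^{-m_0/2}/2$. Each of the others has probability at least $e^{-\varrho^2}$. Hence $Z\ge T^{-m_0}$.

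The following three events therefore have $\pi'$-probability $o(1)$:

- $\|u_0\|\le\sqrt{m_0}/T^2=T^{12}$, which has Gaussian probability at most $(\sqrt e/T^2)^{m_0}$;
- $\|t\|^2\ge4m$, which has Gaussian probability at most $e^{-m/2}$;
- $\Phi_T\ge Tm_0$, on which $e^{-h(\Phi_T)}\le e^{1-Tm_0}$.

Outside these events, $h(s)\ge s-1$ gives
$$s_0-s_T\le T^{-18}\Phi_T+T(T^{10}+1)\le3T^{11},\tag{5}$$
so $s_T\ge T^{12}/2$.

The linear form $\zeta=b\tau-T^{-11}\langle v_T,u_T\rangle$ is orthogonal to $s_1,\dots,s_T$ and does not involve $u_0$. Under $\pi'$ it is therefore a centered Gaussian with variance at most $2$. Since
$$(1+T^{-22})\,b\tau=\zeta+T^{-11}s_T,\tag{6}$$
the event $\{b\tau>0,\ \|t\|^2\le4m\}$ has $\pi'$-probability $1-o(1)$.

Finally, $S+h(\Phi_T-S)\ge h(\Phi_T)$ everywhere, with equality on this event. Its probability under $e^{-\phi}$ is therefore at least as large. Also $4m\le R^2/4$. ∎

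### A.2 Spread families and interpolation

**Proof of Lemma 5.** Draw the directions independently and uniformly from $[-m^{-1/2},m^{-1/2}]^m$. Degree zero is trivial. Let $F$ be homogeneous of degree $1\le e\le7$ with $\|F\|=1$. Some monomial $t^\alpha$ has coefficient at least $m^{-7/2}$ in absolute value.

The product of the rescaled Legendre polynomials of degrees $\alpha_1,\dots,\alpha_m$ is orthogonal to every other monomial of degree $e$. Pairing $F$ with it gives $(\mathbb EF^2)^{1/2}\ge cm^{-7}$. By (F1), $\Pr[|F(\omega)|<2\theta]\le\delta/2$ for some $\theta\ge(\delta/m)^C$.

For each degree, take a $\theta$-net of the unit sphere of coefficients, of size at most $(3/\theta)^{m^7}$. By Hoeffding's inequality, a given net polynomial is below $2\theta$ in absolute value at more than $\delta n$ directions with probability at most $e^{-\delta^2n/2}$. A union bound succeeds for $n\ge(m/\delta)^C$. The inequality $|F(\omega)-F'(\omega)|\le\|F-F'\|$, valid on the unit ball, extends the conclusion to all $F$ with threshold $\theta$. ∎

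**Proof of Lemma 6.** Write $\mathsf p$ for any quantity at most $(mP/\theta\eta)^C\|g\|_{C^8}$.

*Polynomials.* Since $|I|>\delta n$, every homogeneous $F$ of degree $e\le7$ has $\max_{i\in I}|F(\omega_i)|\ge\theta\|F\|$. By duality, the absolutely convex hull of the vectors $(\omega_i^\alpha)_{|\alpha|=e}$, $i\in I$, contains the ball of radius $\theta$. Every homogeneous polynomial $F$ of degree $e$ can therefore be written as
$$F(t)=\sum_{i\in I}c_i\langle\omega_i,t\rangle^e,\qquad\sum_i|c_i|\le\|F\|/\theta.\tag{7}$$

*Clusters.* Put $\epsilon_j=2^{-j}\eta/(2P)$ for $j\ge0$. The level-$j$ clusters are the components of the graph joining points of $X$ at distance at most $\epsilon_j$. Stop at a level where all clusters are singletons. A level-$j$ cluster has diameter at most $P\epsilon_j$. For $i\in I$, the projections of distinct level-$j$ clusters on $\omega_i$ are more than $\theta\epsilon_j$ apart.

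For each cluster $Y$, choose $x_Y\in Y$ and let $\mathcal T_Y$ be the degree-$7$ Taylor polynomial of $g$ at $x_Y$. Put $F_Y=\mathcal T_Y-\mathcal T_{Y'}$, where $Y'$ is the cluster containing $Y$ at the previous level. At level $0$, put $F_Y=\mathcal T_Y$.

By Taylor's theorem, the degree-$e$ coefficients of $F_Y$ about $x_Y$ are at most $\mathsf p\,\epsilon_j^{8-e}$. The same bound holds at level $0$, since powers of $1/\epsilon_0$ are absorbed in $\mathsf p$. By (7),
$$F_Y=\sum_{i\in I}F_{Y,i}^{\omega_i},\qquad F_{Y,i}(z)=\sum_{e\le7}c_{Y,i,e}\,(z-\langle\omega_i,x_Y\rangle)^e,\qquad|c_{Y,i,e}|\le\mathsf p\,\epsilon_j^{8-e}.$$

*Localization.* Let $\chi_{Y,i}$ be a mollified indicator that equals $1$ near the projection of $Y$ on $\omega_i$ and is supported within $\theta\epsilon_j/2$ of it. We may take its $r$-th derivative to be $O((\theta\epsilon_j)^{-r})$. Define
$$\rho_i=\sum_Y\chi_{Y,i}F_{Y,i},$$
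summing over the clusters of all levels.

For $r\le7$, a level-$j$ term has $r$-th derivative at most $\mathsf p\,\epsilon_j^{8-r}\le\mathsf p\,\epsilon_j$. Each level has at most $P$ clusters, so summing the geometric series proves item 3.

Near $x\in X$, the cutoffs of the clusters containing $x$ equal $1$ and all others vanish. The sum $\sum_i\rho_i^{\omega_i}$ therefore telescopes to the Taylor polynomial of $g$ at $x$. This proves item 1.

If a level-$0$ cluster misses $E$, then it and its descendants contribute zero. Otherwise all its points lie within $\eta/2$ of $X\cap E$. This proves item 2. ∎

### A.3 Validity of the block

**Proof of Proposition 7.** Use the coordinates $(t,y)$. This linear change of variables and its inverse have norm at most $1+\sqrt{2n}$. By (1),
$$f=\phi(t)+N(t,y)+W,\qquad N=\sum_{l\ge1}\big[\psi_l(t_l)-\psi_l(t)\big]+\sum_i\big[r_i(z_i)-r_i^{\omega_i}(t)\big].$$
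Admissibility gives a bound $G=\mathrm{poly}$, with $G\ge1$, on the operator norms of the first three derivatives of $N$. Since $N(t,0)=0$ for every $t$,
$$|N|\le G\|y\|,\qquad\|\nabla_t^2N\|\le G\|y\|.\tag{8}$$

If $\|y\|\ge1/(4G)$, the argument of $h$ in $W$ is at least $R^2\ge1$. Then $\nabla^2W\succeq2GI$, so $\nabla^2f\succeq GI$.

If $\|y\|\le1/(4G)$, the second derivative of $f$ in direction $(\dot t,\dot y)$ is at least
$$\tfrac34\|\dot t\|^2-2G\|\dot t\|\|\dot y\|+(\Lambda-G)\|\dot y\|^2\ \ge\ \tfrac12\big(\|\dot t\|^2+\|\dot y\|^2\big).$$

The Hessian of $W$ is at most $\mathrm{poly}$ because $h''$ is supported in $[0,1]$. This gives the upper bound on $\nabla^2f$. Every clause has zero gradient at the origin, so the origin is the minimizer.

Let $\pi_0\propto e^{-\phi(t)-\Lambda\|y\|^2/2}$. Under $\pi_0$, the variable $G\|y\|$ has the law of $\|Z\|/(T\sqrt n)$, with $Z$ standard Gaussian in $\mathbb R^{2n}$. Hence $\mathbb Ee^{G\|y\|}=1+o(1)$.

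The second term of $W$ is nonnegative and vanishes when $\|t\|\le R/2$ and $\|y\|\le1/(8G)$. By Lemma 4(c), this event has $\pi_0$-probability $1-o(1)$. With (8), the ratio of $e^{-f}$ to $e^{-\phi-\Lambda\|y\|^2/2}$ therefore tends to $1$ in $L^1(\pi_0)$, uniformly over instances. So the target is within $o(1)$ of $\pi_0$ in TV, and Lemma 4(c) completes the proof. ∎

### A.4 Hardness of one block

**Proof of Lemma 8.** (a) At most $nT$ points are queried directly. Suppose that $20PT$ points, pairwise more than $1$ apart, are exposed through unary queries. For each point, select one witnessing label for each witnessing index. Each selected set has at least $n/(10P)$ labels.

A label of $r_i$ selected for both $t$ and $t'$ forces $|\langle\omega_i,t-t'\rangle|\le2\eta<\theta\|t-t'\|$. So two selected sets share at most $\delta n$ labels. Their union has size at least
$$2nT-200P^2T^2\delta n=\tfrac32nT,$$
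which is impossible. A maximal $1$-separated set of such points thus has fewer than $20PT$ elements, and it provides the cover.

(b) Concatenate $w$ and $\hat w$ with the copies of $w'$ and $\hat w'$ in which $(\alpha,\gamma)$ is negated. Let $\mu_l$, $\nu_i$ and $\sigma$ refer to this combined transcript. Its length is at most $nT/5$, and $\|\sigma\|_\infty\le2/A$. The transcripts $w,w'$ do not query $\psi_0$ in the closed set $E_j$, so they contribute nothing to $\mu_0(g)$. It suffices to bound $|\mu_0(g)|$.

Some $l\in\{1,\dots,K\}$ receives at most $nT/(5K)=P/5$ queries. Let $X$ consist of their points and the origin, so $|X|\le P$. Obtain $I$ from $[n]$ by removing:

- the at most $n/10$ indices $i$ for which $\hat w$ or $\hat w'$ queries $r_i$;
- the indices for which $w$ or $w'$ queries $r_i$ within $\eta$ of $\langle\omega_i,x\rangle$ for some $x\in X\cap E_j$, of which there are at most $2P\cdot n/(10P)$ because no such $x$ is exposed;
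- the at most $P^2\delta n$ indices whose directions do not separate $X$.

Then $|I|\ge n/2$. Lemma 6 gives $g_1=\sum_{i\in I}\rho_i^{\omega_i}$ with $\mu_l(g_1)=\mu_l(g)$ and $\nu_i(\rho_i)=0$ for all $i\in I$.

Next let $X'$ consist of the origin and all query points of $\psi_0$ and $\psi_l$. Since $|X'|\le nT$, at least three quarters of $\mathcal V'$ separate $X'$. Lemma 6 gives a sum $g_2$ of ridge functions in these directions with $(\mu_0-\mu_l)(g_2)=(\mu_0-\mu_l)(g)$. Therefore
$$\mu_0(g)=(\mu_0-\mu_l)(g_2-g_1)+\sum_{i\in I}\big[\mu_0(\rho_i^{\omega_i})-\nu_i(\rho_i)\big].\tag{9}$$

Let $\rho$ be any of the univariate functions in $g_1$ or $g_2$. It has $C^7$ norm $\mathrm{poly}$ and is supported in $[-2R,2R]$. It also vanishes near $0$. Indeed, its direction separates the origin from the interpolation points in $E_j$, so their projections have absolute value at least $\theta>\eta$.

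Expand $\rho$ in a Fourier series on $[-\pi R,\pi R]$. Subtract from each term its first-order Taylor polynomial at $0$; these polynomials sum to zero. Multiplying by $\chi(z/R)$ gives
$$\rho=\sum_{q\ne0}c_qe_q\quad\text{in }C^1(\mathbb R),\qquad|c_q|\le2R^7\|\rho\|_{C^7}\,q^{-2}.$$

Substitute these expansions in (9). By (3), the terms with $|q|\le q_{\max}$ form a linear combination of entries of $\sigma$ whose coefficients have $\ell_1$ norm $\mathrm{poly}$. They contribute at most $\mathrm{poly}/A$. The tails tend to zero in $C^1$, uniformly over secrets and transcripts. As the label set is finite, they contribute at most $1/A$ once $q_{\max}$ is large. ∎

**Proof of Lemma 9.** Keep $\xi$ in an extra register with wavefunction $\prod_\iota A^{-1/2}\varphi(\xi_\iota/A)$. Queries are diagonal in $\xi$, so this reproduces the average over random $\xi$.

Let $p$ be the Fourier variable of this register. Initially the state is supported on $\|p\|_\infty\le1/A$. Multiplication by $e^{\mathrm i\langle\sigma,\xi\rangle}$ shifts $p$ by $\sigma$.

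Let $\Psi$ be the joint state after step 1. It does not depend on the random secrets. Expanding over the labels of the queries shows that $\Psi$ is supported on a finite union of cubes $\|p-\sigma(w)\|_\infty\le1/A$, where $w$ has length at most $nT/20$. For each $p$ in this union, let $w(p)$ be the first such transcript in a fixed ordering.

Let $\Pi$ project onto those $p$ for which $w(p)$ exposes no point of $E_j$. Lemmas 8(a) and 4(b) give
$$\mathbb E\|(I-\Pi)\Psi\|^2\le\mathrm{poly}\cdot e^{-T}.$$
Let $\widetilde F(s)$ be the squared norm of the accepted vector when step 2 starts from $\Pi\Psi$. For every real $s$ the evolution is unitary. Hence $0\le\widetilde F(s)\le1$ and $|F(s)-\widetilde F(s)|\le2\|(I-\Pi)\Psi\|$.

Fix the secrets and put $g=\phi_{j+1}-\phi_j$. The evolution in step 2 is a finite sum
$$\sum_{\hat w}e^{\mathrm is\mu_0^{\hat w}(g)}\,e^{\mathrm i\langle\sigma(\hat w),\xi\rangle}\,V_{\hat w},$$
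where $V_{\hat w}$ acts on the algorithm's registers and depends on neither $s$ nor $\xi$. So $\widetilde F$ is an exponential sum with frequencies $\mu_0^{\hat w}(g)-\mu_0^{\hat w'}(g)$.

The term of a pair $(\hat w,\hat w')$ vanishes unless $p+\sigma(\hat w)=p'+\sigma(\hat w')$ for some $p,p'$ retained by $\Pi$. In that case $w(p),w(p'),\hat w,\hat w'$ satisfy the hypotheses of Lemma 8(b). Every frequency of $\widetilde F$ is therefore at most $\mathrm{poly}/A$ in absolute value. By (F2), $|\widetilde F(1)-\widetilde F(0)|\le\mathrm{poly}/A$. Taking expectations proves the lemma. ∎

**Proof of Proposition 10.** Suppose an algorithm makes at most $nT/50$ queries. Choose $q_{\max}$ for its label set. Take random secrets and a random $\xi$, purified as above.

Divide the queries into at most $T/2-1$ epochs of at most $n/20$ queries each. In the *ideal run*, epoch $e$ uses $\phi_{2e}$ in place of $\phi$. The ideal run is independent of $b$.

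Consider the ideal state just before a query in epoch $e$. Let $\varpi$ be its weight on labels that query $\psi_0$ in $E_{2e}$. Had epoch $e$ used $\phi_{2e-1}$, the state would be independent of $v_{2e},\dots,v_T$, and this weight would have expectation at most $e^{-T}$. Lemma 9 with $j=2e-1$ therefore gives
$$\mathbb E\varpi\le\mathrm{poly}\cdot\big(A^{-1}+e^{-T/2}\big).$$

By Lemma 4(b), the true and ideal queries agree on all other labels. Applied to this state, they differ by at most $2\sqrt\varpi$. Telescoping over the queries, the expected distance between the true and ideal final states is at most $\mathrm{poly}\cdot(A^{-1/2}+e^{-T/4})$. The polynomial is independent of $A$, so a suitable $A=\mathrm{poly}$ makes this at most $0.01$.

The true run then outputs $b$ with probability at most $0.52$. An algorithm that is correct on all admissible instances succeeds with probability at least $0.99\cdot\frac23$, a contradiction. ∎

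### A.5 Many blocks and many shares

**Proof of Theorem 1.** Choose $C_0$ so that $T^{C_0}$ bounds both the block size $m+2n$ and the ratio $L/\lambda$ from Proposition 7, with $\lambda\le1\le L$. Let $T$ be the largest even integer with $T^{C_0}\le\min\{\kappa,k\}$.

Use $B=\lfloor d/(m+2n)\rfloor$ blocks, and give each leftover coordinate the clause $x_i^2/2$. Replace every hidden clause by $D=\Delta-1$ clauses on the same support. Fix a sampler for this system of supports.

*Reduction to finite tables.* Let $\mathcal G$ be the finite set of pairs (hidden clause, point) that occur in the sampler's labels, for any block or share. A *table* lists a value and a gradient for each element of $\mathcal G$, with all entries in $\epsilon\mathbb Z$. Let $\mathcal D$ be the set of tables within $\epsilon$, entrywise, of the true data of some admissible block. It is finite, since admissible clauses and their gradients are uniformly bounded on $\mathcal G$.

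An *input* $U$ consists of tables $U_{j,s}$, for $j\le B$ and $s\le D$, such that $\mathbf x_j=\sum_sU_{j,s}\in\mathcal D$ for every $j$. Every input is within $\epsilon$ of a legal sampling instance. To see this, choose an admissible block matching $\mathbf x_j$. Interpolate the shares $s\ge2$ exactly by smooth functions, and let the first share be the hidden clause minus their sum.

For small $\epsilon$, running the sampler with the phases given by $U$ changes its output law by at most $0.01$. By Proposition 7, the sign of $\tau$ in block $j$ then equals the bit of the chosen block with probability at least $0.85$. In particular, that bit is a well-defined function $b(\mathbf x_j)$.

*Hardness of tables.* We claim that $Q(b)=\Omega(nT)$. Given local queries to one admissible block, choose a random offset $o$ from a fine grid in $[0,\epsilon)$. Round each true entry $z$ to $\epsilon\lfloor(z+o)/\epsilon\rfloor$. The resulting table lies in $\mathcal D$.

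For some $\epsilon'>0$ independent of the block, with probability $0.99$ all the numbers $z+o$ are at least $\epsilon'$ from $\epsilon\mathbb Z$. One local query performs phase estimation on all entries at a position of $\mathcal G$ in parallel, with arbitrarily small error and finitely many labels. A second query uncomputes. Thus two local queries simulate a table query, and Proposition 10 proves the claim.

*Direct sum.* We adapt the adversary argument of [HLŠ07, ACLT10]. Take $\Gamma$ from (F3). It is bipartite, so it has a unit eigenvector $\zeta$ with eigenvalue $\|\Gamma\|=\Omega(nT)$.

Put $\Gamma^{j,s}[U,U']=\Gamma[\mathbf x_j,\mathbf x'_j]$ if $U$ and $U'$ agree outside the table $(j,s)$, and $0$ otherwise. This matrix is a direct sum of copies of $\Gamma$. Let $Z$ be the unit vector proportional to $\prod_j\zeta(\mathbf x_j)$ on the inputs whose shares $s\ge2$ lie in a large box, and zero elsewhere. Differences of tables in $\mathcal D$ are bounded. So for a large enough box,
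$$\langle Z,\Gamma^{j,s}Z\rangle\ge0.95\|\Gamma\|\quad\text{for all }j,s.$$

Let $\Psi_U$ be the sampler's current state on input $U$, and define
$$\mathcal P_{j,s}=\sum_{U,U'}\Gamma^{j,s}[U,U']\,Z(U)Z(U')\,\langle\Psi_U,\Psi_{U'}\rangle .$$
Initially $\mathcal P_{j,s}\ge0.95\|\Gamma\|$.

At the end, split each state according to whether its answer for block $j$ is correct. Contributing pairs have opposite bits, so only inner products between a correct part and an incorrect part survive. Hence $\mathcal P_{j,s}\le2\sqrt{0.15}\,\|\Gamma\|\le0.78\|\Gamma\|$.

Let $\Pi_{j,s,g}$ project onto the labels at position $g$ of table $(j,s)$. One query changes $\mathcal P_{j,s}$ by at most
$$2\sum_g\|\Gamma_g\|\sum_UZ(U)^2\,\|\Pi_{j,s,g}\Psi_U\|^2 .$$
These bounds sum to at most $2$ over all $j$ and $s$. The number of queries is therefore
$$\Omega(BD\|\Gamma\|)=\Omega(\Delta dT),$$
and $T=\Omega(\min\{\kappa,k\}^{1/C_0})$. ∎

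**Proof of Corollary 2.** Replace $s_0$ by the constant $T^{12}$. The Hessian bounds, Lemma 4(b) and Proposition 10 are unaffected.

The shortest $t$ with $s_1=\dots=s_T=T^{12}$ has $\phi(t)\le T^{25}/2$. So the minimizer $t^\star$ of $\phi$ satisfies $\|t^\star\|^2\le T^{25}<4m$ and $\Phi_T(t^\star)\le T^{25}$. By (5), $s_T(t^\star)\ge T^{12}/2$. Since $S=0$ near $t^\star$, the form $\zeta$ in (6) vanishes at $t^\star$. Hence $b\tau^\star\ge T/4$.

By (8),
$$f(t,y)\ge\phi(t)+\tfrac12\Lambda\|y\|^2-G\|y\|\ge\phi(t)-1,$$
while $f(t^\star,0)=\phi(t^\star)$. Any point within $1$ of the minimum value therefore has $\|t-t^\star\|\le2$ in every block, and it reveals every bit.

The same inequalities give $\|y\|\le1$ at the minimizer. Its norm in each block is then at most $(1+\sqrt{2n})T^{13}\le n$, so $\|x^\star\|\le d$. The proof of Theorem 1 now applies unchanged. ∎

### A.6 Warm start

**Proof of Theorem 3.** Use the instances of Section 4. Let $\mathcal X$ be the set of bit strings for which every block has $\sum_i\ell_i=0$. Let $\mathcal Y$ be the set for which one block has sum $1$ and all others have sum $0$. Call $u\in\mathcal X$ and $u'\in\mathcal Y$ *neighbors* if they differ in one bit. Each $u$ has $p=BmD/2$ neighbors, and each $u'$ has $p'=mD/2+1$.

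*The warm starts.* Let $\bar\pi_u$ be the Gaussian obtained by subtracting from $\ell$ its average in each block. For $u\in\mathcal X$, take $\mu_u=\bar\pi_u=\pi_u$.

For $u'\in\mathcal Y$, we have $\pi_{u'}/\bar\pi_{u'}=e^{\bar x-1/2}$, where $\bar x$ is the average in the exceptional block. Under $\bar\pi_{u'}$ this average is standard normal. Let $\mu_{u'}$ be $\bar\pi_{u'}$ conditioned on $\bar x\ge-r$, with $r=C_2\sqrt{\log2M}$. Then $\mu_{u'}$ is $2e^{r+1/2}$-warm, and
$$\big\||\mu_{u'}\rangle-|\bar\pi_{u'}\rangle\big\|^2\le2e^{-r^2/2}.$$

For neighbors, the centered linear terms differ by a vector $v$ of norm at most $1$. It is supported in one block and orthogonal to the constants. Hence
$$\langle\bar\pi_u|\bar\pi_{u'}\rangle=e^{-v^\top H^{-1}v/8}\ge e^{-1/(8J\gamma_0)}.$$
For large $C_1$ and $C_2$, the two warm states are within $10^{-3}/M$ of each other. This gives $\|U_{\mu_u}-U_{\mu_{u'}}\|\le0.003/M$.

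*The adversary argument.* Consider the average of $|\langle\Psi_u,\Psi_{u'}\rangle|$ over neighbors, where $\Psi_u$ is the algorithm's state. It starts at $1$.

By (4), neighboring targets are at TV distance at least $0.38$. The output laws are therefore at distance at least $0.18$, and the average ends below $\sqrt{1-0.18^2}<0.984$. The $M$ warm-start calls change it by at most $0.003$ in total. Local queries must account for at least $0.013$.

For a neighboring pair, let $\Pi_{u,u'}$ project onto the labels of the one clause in which they differ. Distinct neighbors of a string give orthogonal projectors. By Cauchy–Schwarz, one local query changes the sum of the overlaps by at most
$$2\sum_{u\sim u'}\|\Pi_{u,u'}\Psi_u\|\,\|\Pi_{u,u'}\Psi_{u'}\|\le2\sqrt{|\mathcal X||\mathcal Y|}.$$
There are $\sqrt{pp'|\mathcal X||\mathcal Y|}$ neighboring pairs. The number of local queries is thus
$$\Omega\big(\sqrt{pp'}\big)=\Omega\big(D\sqrt{dm}\big)=\Omega\Big(\Delta\sqrt{d\min\{\kappa/M^2,d\}}\Big).\qquad∎$$
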